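\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Unique continuation for filtered Hermite processes]{Unique continuation, singularity of laws, and optimal logarithmic rates for fractionally filtered Hermite processes}
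\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a Hermite noise of order $q\ge2$ and index $H\in(1/2,1)$ passed through a fractional filter of order $\beta\ne0$. The resulting process is self-similar with index $K=H+\beta\in(0,1)$ and has the covariance of a fractional Brownian motion. We prove that its increments on an arbitrarily short interval almost surely determine its whole past if the filter is causal, and its whole trajectory if the filter is two-sided. Non-exploding SDEs with this additive noise and locally Lipschitz drifts have singular laws on the set of paths along which the drifts differ. For known noise parameters, we also find the exact rates attainable from equidistant observations with mesh $1/N$ in a fixed interval. A value outside the interval that is determined by the continuous record can be recovered with optimal error of order $(\log N)^{-K}$. A bounded constant drift is estimated at the minimax rate $(\log N)^{-2(1-K)}$ for one-sided filters and $(\log N)^{-(1-K)}$ for two-sided filters.
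\end{abstract}

\maketitle

\section{Introduction}

Self-similar processes with stationary increments are the usual choice of noise for data that display long memory or roughness; see \cite{PT}. The Gaussian ones are the fractional Brownian motions (FBMs), and two of their properties limit what can be learned from a trajectory observed on a bounded interval. By the Girsanov theorem \cite{DU}, a constant drift leads to an equivalent law and so cannot be identified. By local nondeterminism \cite{Pitt}, the observation determines no increment outside the interval.

The best known non-Gaussian alternatives are the Hermite processes of order $q\ge2$ \cite{DM,Taq}, of which the Rosenblatt process is the case $q=2$. Their Hurst index exceeds $1/2$. Bai and Taqqu \cite{BT} reached every index in $(0,1)$ by applying a fractional filter, and the filtered processes serve as rough non-Gaussian driving noises; see, e.g., \cite{ADT}. All of these processes have the covariance of an FBM, so that linear prediction theory does not distinguish them from it.

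Nonlinear statistics do distinguish them. Tudor and Viens \cite{TV} showed that the renormalized quadratic variation of a Rosenblatt process converges to the process itself. For higher orders the limit is another process, which lives in the second chaos; see \cite{CTV}, and \cite{CRTT,CKS} for wavelet and weighted versions. Assaad \cite{Ass} has recently obtained the Rosenblatt limit for causally filtered processes of index at most $1/2$; when $q=2$, this limit is a multiple of the unfiltered process. \v Coupek, K\v r\'i\v z, and Maslowski \cite{CKM} saw the statistical meaning of the result of \cite{TV}: the noise in a Rosenblatt-driven SDE can be read off the solution. They estimated the drift on a fixed horizon at a polynomial rate and concluded that there is no Girsanov theorem for the Rosenblatt process. The case $q\ge3$ is left open in their paper.

In this paper, we show that reading off the noise has a much stronger consequence in the presence of a filter: it reveals the trajectory \emph{outside} the observation interval. We consider the process
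\begin{equation}\label{eq:Y}
Y(t)=\int_\R\big(k(t-s)-k(-s)\big)\d Z(s),\qquad
k(x)=\begin{cases}a\,x^\beta,&x>0,\\ b\,|x|^\beta,&x<0,\end{cases}
\end{equation}
where
\begin{itemize}
\item $Z$ is a Hermite process on $\R$ of order $q\ge2$ with Hurst index $H\in(1/2,1)$,
\item $\beta\ne0$ and $K:=H+\beta\in(0,1)$,
\item $(a,b)\in\R^2\setminus\{(0,0)\}$.
\end{itemize}
These assumptions hold throughout, and the parameters are regarded as known. The filter is \emph{causal} if $b=0$ (the case introduced in \cite{BT}), \emph{one-sided} if $ab=0$, and \emph{two-sided} if $ab\ne0$.

After the preliminaries of section \ref{sec:prel}, we prove in section \ref{sec:uc} that $Y$ has a unique continuation property (Theorem \ref{thm:uc}). For a causal filter, the increments on any interval $[t_1,t_2]$ determine all increments on $(-\infty,t_2]$. For a two-sided filter, they determine the entire trajectory. This includes $K=1/2$, where $Y$ has the covariance of a Wiener process and the best linear predictor of a future increment is zero. The property fails both for $q=1$ and for $\beta=0$. In section \ref{sec:sde}, we treat SDEs with additive noise $Y$ and locally Lipschitz drift, and show that the laws of non-exploding solutions are singular wherever the drifts differ along the path (Theorem \ref{thm:sde}). In section \ref{sec:rates}, we determine how much of this information is contained in the sample $\{X(i/N):|i|\le N\}$ of $X(t)=\lambda t+Y(t)$. Theorem \ref{thm:rates} gives matching upper and lower bounds on the root mean square error. Their order is
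\[
(\log N)^{-K}
\]
for the reconstruction of a determined value $Y(t)$ with $|t|>1$ when $\lambda=0$. For the estimation of a bounded drift $\lambda$, it is
\[
(\log N)^{-2(1-K)}\quad\text{if }ab=0,\qquad\qquad(\log N)^{-(1-K)}\quad\text{if }ab\ne0 .
\]
Thus the identifiability of a constant drift found in \cite{CKM} survives every fractional filter, whereas the polynomial rate survives none. As far as we know, these results are new even for $q=2$.

Several ideas are borrowed. Recovering the noise from a variation statistic comes from \cite{TV,CKM}. We use cubic variations and Richardson extrapolation in order to reach every $q$. The passage to the exterior of the interval is the antilocality of fractional integrals, due to M.~Riesz \cite{Riesz}, which also underlies the fractional Calder\'on problem \cite{GSU} and its logarithmic stability \cite{RS}. Extrapolation of noisy analytic data by polynomials of logarithmic degree is studied in \cite{DT}. The lower bounds use integration by parts in place of a likelihood, in the spirit of \cite{Gob}; the non-degeneracy of Malliavin derivatives of Hermite processes is studied in \cite{LNNT}. Finally, non-Gaussian sequences that are predictable in a nonlinear but not in a linear way are known in time series analysis \cite{Ros}.

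\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|_n$ for the norm of $L^n(\Omega)$, and all $\sigma$-algebras are completed. Constants $C$ may change from line to line but do not depend on $\eps$, $m$, $N$, or the test functions. We use freely the product formula for multiple integrals, the equivalence of moments in a finite sum of chaoses, and the fact that a non-zero multiple integral has no atoms; see \cite{NP}. The classical inequalities for polynomials that we need can be found in \cite{DL}.

Put $\alpha=(2-2H)/q$ and $p=1/H$. Let $\mathfrak H$ be the completion of $C_c^\infty(\R)$ for the inner product $\iint f(s)g(t)|s-t|^{-\alpha}\d s\d t$. Let $\xi$ be an isonormal process on $\mathfrak H$ with multiple integrals $I_r$. For $0<\theta<1$, the function $|t|^{-\theta}$ is the Fourier transform of a measure $\mu_\theta(\mathrm d\omega)=c_\theta|\omega|^{\theta-1}\d\omega$ with $c_\theta>0$, and we set $\mu_0=\delta_0$. A finite signed measure $\nu$ on $\R^r$ such that $|\nu|$ has finite energy for the kernel $\prod_i|s_i-t_i|^{-\alpha}$ is an element of $\mathfrak H^{\otimes r}$. Its squared norm is $\int|\hat\nu|^2\d\mu_\alpha^{\otimes r}$. For a bounded integrable $\ph$ and $1\le r\le q$, define
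\[
Z_r(\ph)=I_r\Big(\int\ph(s)\,\delta_{(s,\dots,s)}\d s\Big),\qquad Z_0(\ph)=\int\ph,\qquad Z(\ph)=Z_q(\ph).
\]
Thus $Z_r$ is the $r$-th Wick power of $\xi$. Up to a normalizing constant, which we absorb into $(a,b)$, the process $Z(\one_{[0,t]})$ is the Hermite process and $Z(\ph)=\int\ph\d Z$. The Hardy--Littlewood--Sobolev inequality gives
\begin{equation}\label{eq:HLS}
\|Z(\ph)\|_2^2=q!\iint\ph(s)\ph(t)|s-t|^{2H-2}\d s\d t\le C\|\ph\|_{L^p}^2,
\end{equation}
so that $Z$ extends to $L^p(\R)$. The family $(Z_r)$ is stationary, and $(\eps^{r\alpha/2-1}Z_r(\ph(\cdot/\eps)))_{r,\ph}$ has the same law as $(Z_r(\ph))_{r,\ph}$.

The condition $0<K<1$ says that $-1<\beta p<p-1$; in particular, $-1<\beta<1/2$. Hence $k_t(s):=k(t-s)-k(-s)$ belongs to $L^p(\R)$, and \eqref{eq:Y} means $Y(t)=Z(k_t)$. This process is $K$-self-similar and has stationary increments. We choose a version that is locally $K'$-H\"older continuous for all $K'<K$.

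If $e\in C_c^\infty(\R)$, then $f\mapsto\int ef$ is continuous on $\mathfrak H$. We denote its representative by $e^\sharp\in\mathfrak H$, and the Malliavin derivative in the direction $e^\sharp$ by $\partial_e$. Then
\begin{equation}\label{eq:der}
\partial_eZ_r(\ph)=rZ_{r-1}(e\ph).
\end{equation}
For $r=q$, this extends to every $\ph\in L^p$ that is bounded on the support of $e$.

Fix a real even Schwartz function $\Psi$ such that $\hat\Psi\in C_c^\infty(\R\setminus\{0\})$, $\hat\Psi\ge0$, and $\hat\Psi(1)\hat\Psi(2)>0$. Put
\[
V_\eps(t)=\eps^{-H}Z\big(\Psi((\cdot-t)/\eps)\big),
\]
and fix a number $\eta$ with $q\alpha<\eta<\min\{1,(q+1)\alpha\}$. The cubic variation of $V_\eps$ has the following expansion.

\begin{Theorem}\label{thm:cubic}
There are constants $\mathfrak c_0,\dots,\mathfrak c_q$ with $\mathfrak c_q>0$ such that, for $0<\eps\le1$ and every bounded $\ph$ supported in $[-1,1]$,
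\[
\Big\|\int\ph(t)V_\eps(t)^3\d t-\sum_{r=0}^q\mathfrak c_r\,\eps^{r\alpha/2}Z_r(\ph)\Big\|_2\le C\eps^{\eta/2}\sup|\ph| .
\]
\end{Theorem}

\begin{proof}
Consider a multigraph with at most six vertices, edge multiplicities $n_{ij}$, and degrees at most $q$. Since $q\alpha<1$, integrating one variable at a time and using H\"older's inequality gives
\begin{equation}\label{eq:graph}
\int\prod_i|f_i(s_i)|\prod_{i<j}|s_i-s_j|^{-\alpha n_{ij}}\d s\le C\prod_i\big(\|f_i\|_{L^1}+\|f_i\|_{L^\infty}\big).
\end{equation}
This bound justifies the use of the product formula below.

We have $V_1(0)^3=\sum_nw_nI_{r(n)}(\nu_n)$ with combinatorial constants $w_n>0$. The sum runs over the multigraphs $n=(n_{12},n_{13},n_{23})$ with $r_i:=q-\sum_{j\ne i}n_{ij}\ge0$, and $r(n)=r_1+r_2+r_3$. The measure $\nu_n$ is the image of
\[
\Psi(s_1)\Psi(s_2)\Psi(s_3)\prod_{i<j}|s_i-s_j|^{-\alpha n_{ij}}\d s
\]
under the map that repeats the coordinate $s_i$ exactly $r_i$ times. Let $g_r$ be the Fourier transform of $\sum_{r(n)=r}w_n\nu_n$, and let $\mathfrak c_r=g_r(0)$. By \eqref{eq:graph} with $f_i=(1+|s|)\Psi$, the function $g_r$ is bounded and Lipschitz.

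Let $G_r(t)$ be the component of $V_1(t)^3$ in the $r$-th chaos, and let $\ph_\eps(t)=\eps\ph(\eps t)$. By scaling, it is enough to show for every $r$ that
\[
\Big\|\int\ph_\eps(t) G_r(t)\d t-\one_{r\le q}\,\mathfrak c_rZ_r(\ph_\eps)\Big\|_2^2\le C\eps^\eta\sup|\ph|^2 .
\]
For $r=0$, the left-hand side vanishes. For $1\le r\le q$, it is at most
\[
r!\int|\hat\ph_\eps(\omega_1+\dots+\omega_r)|^2\,|g_r(\omega)-g_r(0)|^2\d\mu_\alpha^{\otimes r}.
\]
We have $|g_r(\omega)-g_r(0)|^2\le C\sum_l|\omega_l|^{\eta-r\alpha}$, and $|\omega|^{\eta-r\alpha}\mu_\alpha(\mathrm d\omega)$ is a multiple of $\mu_{\eta-(r-1)\alpha}$. Hence the integral is bounded by
\[
C\iint\ph_\eps(s)\ph_\eps(t)|s-t|^{-\eta}\d s\d t\le C\eps^\eta\sup|\ph|^2 .
\]
For $r>q$, the covariance $\E G_r(0)G_r(t)$ is a finite sum of six-vertex integrals in which $r$ edges join the first three vertices to the last three. Let $|t|\ge1$. Where the first three variables are within $|t|/4$ of $0$ and the last three are within $|t|/4$ of $t$, these edges contribute at most $C|t|^{-r\alpha}$. Elsewhere, one factor $\Psi$ is evaluated outside $[-|t|/4,|t|/4]$, and \eqref{eq:graph} gives rapid decay. Therefore $|\E G_r(0)G_r(t)|\le C(1+|t|)^{-r\alpha}\le C|t|^{-\eta}$, and the same bound follows.

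It remains to check that $\mathfrak c_q>0$. Writing each power $|s_i-s_j|^{-\alpha n_{ij}}$ with $n_{ij}\ge1$ as a positive mixture of Gaussian functions, we find that the total mass of $\nu_n$ is
\[
\int\hat\Psi(\omega_{12}+\omega_{13})\,\hat\Psi(\omega_{23}-\omega_{12})\,\hat\Psi(\omega_{13}+\omega_{23})\prod_{i<j}\mu_{\alpha n_{ij}}(\mathrm d\omega_{ij})\ge0 .
\]
The graph $n=(1,q-1,0)$ has $r(n)=q$. Its mass is positive, because $q\ge2$ and the integrand is positive near $\omega_{12}=\omega_{13}=1$, $\omega_{23}=0$.
\end{proof}

\section{Filtered Hermite process}\label{sec:uc}

\subsection{Recovering the noise inside the interval}

Away from the origin, the Fourier transform of $k$ equals
\[
\Gamma(\beta+1)|\omega|^{-\beta-1}\big(a\,\mathrm e^{-\mathrm i\pi(\beta+1)\operatorname{sgn}(\omega)/2}+b\,\mathrm e^{\mathrm i\pi(\beta+1)\operatorname{sgn}(\omega)/2}\big),
\]
which does not vanish. Hence there is a real Schwartz function $\psi$, all of whose moments are zero, such that $\int\psi(x)k(x-s)\d x=\Psi(s)$. It follows that
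\begin{equation}\label{eq:VY}
V_\eps(t)=\eps^{-K}\int_\R Y(t+\eps x)\psi(x)\d x .
\end{equation}
By the Vandermonde determinant, there are numbers $\mathfrak r_0,\dots,\mathfrak r_q$ with $\sum_l\mathfrak r_l2^{-lr\alpha/2}=\one_{r=q}/\mathfrak c_q$ for $0\le r\le q$. For a path $z\in C([-1,1])$ and $0<\eps<1$, we define
\begin{align*}
W^z_\eps(t)&=\eps^{-K-1}\int_{-1}^1z(s)\,\psi\Big(\frac{s-t}\eps\Big)\d s,\\
S_\eps(z;\ph)&=\eps^{H-1}\sum_{l=0}^q\mathfrak r_l\int_{|t|\le1-\sqrt\eps}\ph(t)\,W^z_{2^{-l}\eps}(t)^3\d t .
\end{align*}
For $1<\gamma<2$, the space $C^\gamma$ consists of the functions with a $(\gamma-1)$-H\"older continuous derivative.

\begin{Proposition}\label{prop:local}
There is $\kappa>0$ with the following properties.
\begin{enumerate}
\item If $\ph$ is bounded and supported in $[-1,1]$, then $\|S_\eps(Y;\ph)-Z(\ph)\|_2\le C\eps^\kappa\sup|\ph|$.
\item Let $X^N$ be the piecewise linear interpolation of $X(t)=\lambda t+Y(t)$ at the points $i/N$. If $\eps=N^{-K/3}$, then the bound in (1) also holds for $S_\eps(X^N;\ph)$, uniformly for $\lambda$ in a bounded set.
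\item If $z\in C^{K'}$ for all $K'<K$, and $h\in C^\gamma$ for some $\gamma\in(1+\beta,2)$, then $S_\eps(z+h;\ph)-S_\eps(z;\ph)\to0$ as $\eps\to0$, uniformly for $\ph$ in a bounded subset of $L^1$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Let $|t|\le1-\sqrt\eps$ and $\eps'=2^{-l}\eps$. By \eqref{eq:VY} and the decay of $\psi$, we have $\|W^Y_{\eps'}(t)-V_{\eps'}(t)\|_6\le C\eps^2$, while $\|V_{\eps'}(t)\|_6$ is constant. Put $\tilde\ph=\ph\one_{|t|\le1-\sqrt\eps}$. Since $q\alpha/2=1-H$, Theorem \ref{thm:cubic} and the choice of $\mathfrak r_l$ give
\[
\|S_\eps(Y;\ph)-Z(\tilde\ph)\|_2\le C\eps^{(\eta-q\alpha)/2}\sup|\ph| .
\]
By \eqref{eq:HLS}, $\|Z(\ph-\tilde\ph)\|_2\le C\eps^{H/2}\sup|\ph|$. This proves (1).

For (2), note that $\|X^N(s)-X(s)\|_6\le CN^{-K}$ and that $\psi$ annihilates linear functions. Hence $\|W^{X^N}_{\eps'}(t)-W^Y_{\eps'}(t)\|_6\le C(\eps^2+\eps^{-K}N^{-K})\le C\eps^2$, which suffices.

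For (3), the vanishing moments of $\psi$ give $|W^z_{\eps'}(t)|\le C\eps^{K'-K}$ and $|W^h_{\eps'}(t)|\le C\eps^{\gamma-K}$. The difference in (3) is therefore at most
\[
C\|\ph\|_{L^1}\,\eps^{H-1}\eps^{\gamma-K}\eps^{2(K'-K)}=C\|\ph\|_{L^1}\,\eps^{\gamma-1-\beta-2(K-K')},
\]
and we take $K'$ close to $K$.
\end{proof}

We shall apply this to the kernels $k_t$, which may be unbounded. Let $k_t^\eps=k_t\one_{[-1,1]}\one_{|k_t|\le\eps^{-\kappa/2}}$. For $t$ in a bounded set, the functions $k_t$ are bounded in $L^{p'}([-1,1])$ for some $p'>p$. The truncation error in $L^p$ is thus at most a constant times a positive power of $\eps$. Hence, for some $\kappa_1>0$ and locally uniformly in $t$,
\begin{equation}\label{eq:inner}
\|S_\eps(Y;k_t^\eps)-Z(k_t\one_{[-1,1]})\|_2\le C\eps^{\kappa_1}.
\end{equation}
The same holds with $X^N$ in place of $Y$ when $\eps=N^{-K/3}$.

\subsection{Unique continuation}

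For an interval $A$, let $\cY(A)$ be the $\sigma$-algebra generated by the increments of $Y$ on $A$. Let $\cZ(A)$ be generated by the variables $Z(\ph)$ with $\ph$ supported in $A$. For $\cO=[t_1,t_2]$ with $t_1<t_2$, put
\[
\cO^*=(-\infty,t_2]\ \text{ if }b=0,\qquad\cO^*=[t_1,\infty)\ \text{ if }a=0,\qquad\cO^*=\R\ \text{ if }ab\ne0 .
\]

We describe the exterior of $\cO=[-1,1]$ by the variable $y=1/s$. It ranges over the interval $\cJ$ that equals $[-1,0]$, $[0,1]$, and $[-1,1]$ in the three cases, respectively. Put $\varrho(s)=-\beta k(-s)/s$. This function is comparable in modulus to $|s|^{\beta-1}$ on $\cO^*\setminus\cO$ and vanishes outside $\cO^*$. For a function $F$ on $\cJ$, let
\[
M(F)=Z\big(\one_{|s|>1}\,\varrho(s)F(1/s)\big).
\]
By \eqref{eq:HLS},
\begin{equation}\label{eq:Mbound}
\|M(F)\|_2^p\le C\int_\cJ|F(y)|^p\,|y|^{(1-\beta)p-2}\d y,
\end{equation}
and the weight is integrable because $K<1$. For $t\in\cO^*$ and $|s|>1$, we have $k_t(s)=\varrho(s)F_t(1/s)$, where
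\begin{equation}\label{eq:Ft}
F_t(y)=\frac{1-(1-ty)^\beta}{\beta y}\quad\text{if }ty<1,\qquad
F_t(y)=\frac1{\beta y}\Big(1-\frac{k(t)}{k(-t)}(ty-1)^\beta\Big)\quad\text{if }ty>1 .
\end{equation}
For $|ty|<1$, the binomial series gives
\begin{equation}\label{eq:dn}
F_t(y)=\sum_{n\ge0}d_nt^{n+1}y^n,\qquad d_n=\frac{(1-\beta)\cdots(n-\beta)}{(n+1)!}\in[4^{-n},1],\qquad d_0=1 .
\end{equation}
The variables $M_n:=M(y^n)$ are bounded in $L^2(\Omega)$, and we arrive at the identity
\begin{equation}\label{eq:series}
Y(t)-Z(k_t\one_{[-1,1]})=\sum_{n\ge0}d_nM_nt^{n+1},\qquad|t|<1 .
\end{equation}
Its left-hand side is observable, and its right-hand side contains all moments of the exterior noise. This gives our first main result.

\begin{Theorem}\label{thm:uc}
For every compact interval $\cO$ of positive length,
\[
\cY(\cO)=\cY(\cO^*)=\cZ(\cO^*).
\]
In particular, for every $t\in\R$, the germ $\sigma$-algebra $\bigcap_{\eps>0}\cY([t-\eps,t])$ equals $\cY((-\infty,t])$ if the filter is causal, and equals $\cY(\R)$ if the filter is two-sided.
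\end{Theorem}

\begin{proof}
By stationarity and scaling, we may take $\cO=[-1,1]$. If $t\in\cO^*$, then $k_t$ is supported in $\cO^*$. Hence $\cY(\cO)\subset\cY(\cO^*)\subset\cZ(\cO^*)$.

Conversely, Proposition \ref{prop:local}(1) and \eqref{eq:HLS} give $\cZ(\cO)\subset\cY(\cO)$. The power series \eqref{eq:series} therefore takes values in the closed subspace $L^2(\cY(\cO))$ of $L^2(\Omega)$, and so its coefficients lie in that subspace. As $d_n\ne0$, the variable $M(P)$ is $\cY(\cO)$-measurable for every polynomial $P$. Polynomials are dense in the weighted space in \eqref{eq:Mbound}. Every $\ph\in L^p$ supported in $\cO^*\setminus\cO$ has the form $\one_{|s|>1}\varrho(s)F(1/s)$ with $F$ in that space. Thus $Z(\ph)$ is $\cY(\cO)$-measurable.
\end{proof}

\begin{Remark}\textbf{(Sharpness)}
Let $\cO=[-1,1]$ and $t\notin\cO^*$. Choose $e\in C_c^\infty$ supported in an interval outside $\cO^*$ on which $k_t$ is bounded, with $\int e^qk_t\ne0$. By \eqref{eq:der}, the Cameron--Martin shifts of $\xi$ along $e^\sharp$ fix every $\cZ(\cO^*)$-measurable variable, but they do not fix $Y(t)$. So $Y(t)$ is not determined. The same argument shows that the unfiltered Hermite process is not determined anywhere outside $\cO$. For $q=1$, formula \eqref{eq:Y} defines a multiple of an FBM, which is locally nondeterministic. Both assumptions $\beta\ne0$ and $q\ge2$ are therefore necessary.
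\end{Remark}

\section{SDEs driven by an additive filtered Hermite process}\label{sec:sde}

In \cite{CKM}, the drift is found by subtracting the recovered noise from the solution. Here the subtraction leaves the series \eqref{eq:series}, which can imitate a constant drift to any accuracy. The two are separated by their behavior at $y=0$. Put
\[
\vartheta=1\ \text{ if }ab\ne0,\qquad\vartheta=2\ \text{ if }ab=0,
\]
and let $T_n$ denote the Chebyshev polynomials.

\begin{Lemma}\label{lem:peak}
For every $m\ge1$, there is a polynomial $\Pi_m$ of degree at most $m$ such that $\Pi_m(0)=1$, $|\Pi_m|\le1$ on $\cJ$, and $\|M(\Pi_m)\|_2\le Cm^{-\vartheta(1-K)}$.
\end{Lemma}

\begin{proof}
Let $n$ be the largest odd integer not exceeding $m$. With a suitable sign, the even polynomial $B(x)=\pm T_n(x)/(nx)$ satisfies $B(0)=1$ and $|B(x)|\le\min\{1,1/(n|x|)\}$ on $[-1,1]$. Take $\Pi_m=B$ if $ab\ne0$. If $ab=0$, take the polynomial that equals $B(\sqrt{|y|})^2$ on $\cJ$. In both cases $|\Pi_m(y)|\le\min\{1,\delta/|y|\}$ on $\cJ$, where $\delta=n^{-\vartheta}$. By \eqref{eq:HLS},
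\[
\|M(\Pi_m)\|_2^p\le C\int_0^\infty\big(s^{\beta-1}\min\{1,\delta s\}\big)^p\d s=C\delta^{(1-K)p}.\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:sde}
\begin{enumerate}
\item There is a Borel set $\cG\subset C([-1,1])$ with $\P(Y\in\cG)=1$ and the following property. If $z,\tilde z\in\cG$ and $h=\tilde z-z\in C^\gamma$ for some $\gamma\in(1+\beta,2)$, then $h$ is real analytic on $(-1,1)$. If, moreover, $h$ is linear, then $h=0$.
\item Let $f_1,f_2:\R\to\R$ be locally Lipschitz, and assume that the solutions of
\[
X_i(t)=x_0+\int_0^tf_i(X_i(s))\d s+Y(t),\qquad i=1,2,
\]
almost surely do not explode on $[0,1]$. Then their laws on $C([0,1])$ are mutually singular on the set $\{x:f_1\circ x\not\equiv f_2\circ x\}$ and coincide on its complement. In particular, the laws are mutually singular if $f_1(x_0)\ne f_2(x_0)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(1) By Theorem \ref{thm:uc}, there are Borel functionals $\bar M_n$ on $C([-1,1])$ with $\bar M_n(Y)=M_n$ almost surely. For a polynomial $P=\sum p_ny^n$, put $\bar M(P;z)=\sum p_n\bar M_n(z)$. Let $\cG$ be the set of paths $z$ that satisfy the following conditions.
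\begin{itemize}
\item[(G1)] $z(0)=0$, $z\in C^{K'}$ for all $K'<K$, and $z$ has infinite variation on every subinterval.
\item[(G2)] $\sum_n|\bar M_n(z)|r^n<\infty$ for all $r\in(0,1)$, and for every rational $t\in(-1,1)$,
\[
z(t)-\lim_{j\to\infty}S_{2^{-j}}\big(z;k_t^{2^{-j}}\big)=\sum_nd_n\bar M_n(z)t^{n+1}.
\]
\item[(G3)] $\bar M(\Pi_{2^j};z)\to0$ as $j\to\infty$.
\end{itemize}
Conditions (G2) and (G3) hold almost surely by \eqref{eq:inner}, \eqref{eq:series}, Lemma \ref{lem:peak}, and the Borel--Cantelli lemma. As for (G1), suppose that $Y$ has finite variation on some interval with positive probability. By Fubini's theorem, it is then differentiable at some fixed $t$ with positive probability. On that event, $\eps^{-K}(Y(t+\eps)-Y(t))\to0$. This is impossible, because these variables have the law of $Y(1)$, which has no atoms.

Let $z$, $\tilde z$, and $h$ be as in the statement. By Proposition \ref{prop:local}(3), the limits in (G2) are the same for $z$ and $\tilde z$. Hence
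\[
h(t)=\sum_nd_n\big(\bar M_n(\tilde z)-\bar M_n(z)\big)t^{n+1}
\]
for rational $t$, and by continuity for all $|t|<1$. If $h(t)=\lambda t$, this gives $\bar M(\Pi_m;\tilde z)-\bar M(\Pi_m;z)=\lambda$ for every $m$. So $\lambda=0$ by (G3).

(2) By stationarity of increments and self-similarity, we can transfer $\cG$ to the interval $[0,1]$. Put $\Phi_i(x)=x-x_0-\int_0^\cdot f_i(x(s))\d s$. The law of $X_i$ is carried by $\Phi_i^{-1}(\cG)$. Suppose that $x$ lies in both of these sets. Then $h=\Phi_1(x)-\Phi_2(x)$ has the derivative $h'=(f_2-f_1)\circ x$. Since $x$ is $K'$-H\"older continuous for all $K'<K$, and $K>\beta$, part (1) shows that $h$ is analytic on $(0,1)$.

If $h'$ were not constant, it would be injective on some interval. Then $x$ would be injective, hence monotone, on that interval, contrary to (G1). So $h$ is linear, and therefore $h=0$. This proves the singularity. Finally, by pathwise uniqueness, $X_1=X_2$ as soon as $f_1$ and $f_2$ agree along one of the two solutions.
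\end{proof}

\begin{Remark}\textbf{(Unfiltered noise)}
Proposition \ref{prop:local} and its proof remain valid for $k=\one_{(0,\infty)}$ and $\beta=0$, that is, for the Hermite process itself. In this case the limit in (G2) equals $z(t)$ for almost every path. Hence two paths from a set of full measure cannot differ by a non-zero function of class $C^\gamma$ with $\gamma>1$. Thus Theorem \ref{thm:sde}(2) also holds for Hermite noise of every order $q\ge2$, which answers the question raised in \cite{CKM}.
\end{Remark}

\section{High-frequency observations}\label{sec:rates}

We now observe $X(t)=\lambda t+Y(t)$ only at the times $i/N$, $|i|\le N$. We write $a_N\asymp b_N$ if the ratio is bounded away from zero and infinity for large $N$. In this section, $\cO=[-1,1]$.

\begin{Theorem}\label{thm:rates}
\begin{enumerate}
\item[(a)] For every $\lambda_0>0$,
\[
\inf_{\hat\lambda_N}\ \sup_{|\lambda|\le\lambda_0}\|\hat\lambda_N-\lambda\|_2\asymp(\log N)^{-\vartheta(1-K)},
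\]
where the infimum is taken over all measurable functions of the observations.
\item[(b)] For every fixed $t\in\cO^*\setminus\cO$,
\[
\big\|Y(t)-\E\big[Y(t)\,\big|\,Y(i/N),\ |i|\le N\big]\big\|_2\asymp(\log N)^{-K}.
\]
\end{enumerate}
\end{Theorem}

\subsection{Estimating drift and extrapolating the path}

The upper bounds rest on the fact that about $\log N$ exterior moments can be computed from the sample.

\begin{Lemma}\label{lem:mom}
There is $c_0>0$ such that the following holds for $m=\lfloor c_0\log N\rfloor\ge1$. For every polynomial $P$ of degree at most $m$, there is a statistic $\hat M(P)$ with
\[
\sup_{|\lambda|\le\lambda_0}\|\hat M(P)-\lambda P(0)-M(P)\|_2\le C2^{-m}\max_\cJ|P| .
\]
\end{Lemma}

\begin{proof}
Let $M_n^\lambda=M_n+\lambda\one_{n=0}$, $\eps=N^{-K/3}$, and $\hat R(t)=X^N(t)-S_\eps(X^N;k_t^\eps)$. By \eqref{eq:inner} and \eqref{eq:series}, there is $\kappa_2>0$ such that, for $0\le t\le r\le1/2$,
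\[
\Big\|\hat R(t)-\sum_{n<2m}d_nM_n^\lambda t^{n+1}\Big\|_2\le C\big(N^{-\kappa_2}+r^{2m+1}\big).
\]
Interpolate $\hat R$ at the points $jr/(2m)$, $0\le j\le2m$, by a polynomial of degree $2m$. Call its coefficient of $t^{n+1}$ by the name $d_n\hat M_n$. In the variable $t/r$, the absolute values of all coefficients of all Lagrange basis polynomials add up to at most
\[
2^{2m}(2m)^{2m}\sum_{j=0}^{2m}\frac1{j!\,(2m-j)!}\le(4\mathrm e)^{2m}.
\]
Since $d_n\ge4^{-n}$, we obtain for $n\le m$
\[
\|\hat M_n-M_n^\lambda\|_2\le C\,4^m(4\mathrm e)^{2m}\big(r^{-m-1}N^{-\kappa_2}+r^m\big).
\]
If $P=\sum p_ny^n$, then $\sum|p_n|\le C_1^m\max_\cJ|P|$ with an absolute constant $C_1$. This follows from Bernstein's bound for the growth of a polynomial off an interval and Cauchy's estimates. Put $\hat M(P)=\sum p_n\hat M_n$. It remains to choose $r$ so small that $4C_1(4\mathrm e)^2r\le1/2$, and then to choose $c_0$ small.
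\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:rates}]
For (a), take $\hat\lambda_N=\hat M(\Pi_m)$ and apply Lemmas \ref{lem:peak} and \ref{lem:mom}.

For (b), write $Y(t)=Z(k_t\one_{[-1,1]})+M(F_t)$. The first term is estimated at a polynomial rate by \eqref{eq:inner}. By \eqref{eq:Ft}, the function $F_t$ is smooth on $[-1,1]$ except at $y_0=1/t$. Near this point, $F_t(y)=1/(\beta y)+O(|y-y_0|^\beta)$ and $F_t'(y)=O(|y-y_0|^{\beta-1})$. Since $-1<\beta p<p-1$, the $L^p$ modulus of continuity of $F_t\circ\cos$ at distance $h$ is $O(h^{\beta+1/p})=O(h^K)$.

Convolve $F_t\circ\cos$ with the Jackson kernel. This is an even non-negative trigonometric polynomial of degree at most $m$, with integral one, which is bounded by $Cm(1+m|\theta|)^{-4}$ on $[-\pi,\pi]$. We obtain a polynomial $P$ of degree at most $m$ with
\[
\|F_t-P\|_{L^p([-1,1])}\le Cm^{-K},\qquad\max_{[-1,1]}|P|\le Cm .
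\]
Moreover, $|F_t-P|\le C/m$ in a fixed neighborhood of $0$, where $F_t$ is smooth. The weight in \eqref{eq:Mbound} is integrable, and bounded outside that neighborhood. Hence $\|M(F_t)-M(P)\|_2\le Cm^{-K}$, and Lemma \ref{lem:mom} finishes the proof.
\end{proof}

\subsection{Optimality of the rates}

No Girsanov theorem is available for the lower bounds. Instead, we move the observations by perturbing $\xi$, in a way that depends on $\xi$, on many disjoint intervals. We call these intervals cells.

We begin with the cell $J=[0,1]$. Fix $n=20q$ non-zero functions $e_i\ge0$ in $C_c^\infty((0,1))$ with disjoint supports, and put $\Gamma_i=Z_{q-1}(e_i)$. Condition on the restriction of $\xi$ to the orthogonal complement of $e_1^\sharp,\dots,e_n^\sharp$. What remains is a non-degenerate Gaussian vector $(\mathsf x_1,\dots,\mathsf x_n)$, which can be chosen so that $\partial_{e_i}=\partial/\partial\mathsf x_i$. Every variable in a finite sum of chaoses becomes a polynomial in $\mathsf x$. By \eqref{eq:der}, $\Gamma_i$ is a polynomial in $\mathsf x_i$ alone, of degree $q-1$, with the deterministic leading coefficient $\int e_i^q>0$. The set of $\mathsf x_i$ where $|\Gamma_i|\le r$ thus has length at most $Cr^{1/(q-1)}$. It follows that $\P(|\Gamma|\le r)\le Cr^{n/(q-1)}$, and so $\E|\Gamma|^{-20}<\infty$. Define
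\[
\cD_J=\sum_iu_i\partial_{e_i},\qquad u_i=\frac{\Gamma_i}{q|\Gamma|^2},\qquad
\Lambda_J(\ph)=\frac1{|\Gamma|^2}\sum_i\Gamma_iZ_{q-1}(e_i\ph).
\]
Then $\cD_JZ(\ph)=\Lambda_J(\ph)$ and $\Lambda_J(1)=1$. For $\ph\in C^1(J)$, we therefore have
\[
\Lambda_J(\ph)=\ph(0)+\int_0^1\ph'(r)\zeta(r)\d r,\qquad\zeta(r):=\Lambda_J(\one_{[r,1]}).
\]
Put
\[
U_J=2+2\int_0^1\zeta(r)^2\d r,\qquad U_J'=\int_0^1|\cD_J\zeta(r)|\d r,\qquad\Xi_J=\sum_i\big(u_i\,\xi(e_i^\sharp)-\partial_{e_i}u_i\big).
\]
Each of $U_J^2$, $U_J'$, $|\cD_JU_J|$, and $|\Xi_J|$ is bounded by $1+|\Gamma|^{-8}$ times a variable with finite moments of all orders, and so is integrable. Gaussian integration by parts in $\mathsf x$ gives
\begin{equation}\label{eq:ibp}
\E[\cD_JG]=\E[G\,\Xi_J]
\end{equation}
whenever $G$ is bounded, $G$ is $C^1$ in $\mathsf x$ on $\{\Gamma\ne0\}$, and $\cD_JG$ is integrable. Indeed, one inserts smooth cutoffs in $|\mathsf x|$ and $|\Gamma|$. They can be removed by dominated convergence, since $|\Gamma|^{-1}$ and $|\cD_J\Gamma|/|\Gamma|$ are integrable.

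Translation and scaling carry this construction to any compact interval $J$ of length $\ell$. They preserve \eqref{eq:ibp} and the law of $(U_J,U_J',\cD_JU_J,\Xi_J)$. For $\ph\in L^p$ of class $C^1$ on $J$, and $s\in J$, we obtain
\begin{equation}\label{eq:cell}
\begin{gathered}
\cD_JZ(\ph)=\ell^H\Lambda_J(\ph),\\
|\Lambda_J(\ph)-\ph(s)|\le U_J^{1/2}\,\ell\max_J|\ph'|,\qquad|\cD_J\Lambda_J(\ph)|\le U_J'\,\ell\max_J|\ph'| .
\end{gathered}
\end{equation}
If $J$ and $J'$ have disjoint interiors, then by \eqref{eq:der} neither $\Lambda_{J'}$ nor $U_{J'}$ depends on the coordinates $\mathsf x$ attached to $J$.

The next lemma turns a deterministic sampling inequality into a bound in total variation.

\begin{Lemma}\label{lem:tv}
Let $E\subset L^p(\R)$ be a finite-dimensional space, and regard $Z|_E$ as a random element of its dual $E^*$. Let $J_j$ be finitely many cells with disjoint interiors and lengths $\ell_j$, on which all elements of $E$ are $C^1$. Let $s_j\in J_j$, $w_j>0$, and $A_j\ge1$. Assume that
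\[
|\ph|_*:=\max_jw_j\ell_j^H|\ph(s_j)|
\]
is a norm on $E$, and that
\begin{equation}\label{eq:B}
A_jw_j\ell_j^{H+1}\max_{J_j}|\ph'|\le|\ph|_*\qquad\text{for all $j$ and all }\ph\in E .
\end{equation}
If $v\in E^*$ satisfies $|v(\ph)|\le B|\ph|_*$ on $E$, then
\[
d_{TV}\big(Z|_E,\ Z|_E+v\big)\le C\sum_jA_j^{-4}+CB\sum_jw_j,
\]
where $C$ depends only on $q$ and $H$.
\end{Lemma}

\begin{proof}
We write the index $j$ for $J_j$. Put
\[
a_j(\ph)=w_j\ell_j^H\Lambda_j(\ph),\qquad Q(\ph,\tilde\ph)=\sum_ja_j(\ph)a_j(\tilde\ph),\qquad|\ph|_Q=Q(\ph,\ph)^{1/2}.
\]
Choose a smooth function $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Let $\chi=\prod_j\chi_0(4U_j/A_j^2)$. Then
\[
\E(1-\chi)\le C\sum_jA_j^{-4},\qquad|\cD_j\chi|\le C|\cD_jU_j| .
\]

We work on the event where $4U_j<A_j^2$ for all $j$. There, \eqref{eq:cell} and \eqref{eq:B} give $|a_j(\ph)-w_j\ell_j^H\ph(s_j)|\le|\ph|_*/2$, whence $|\ph|_*\le2|\ph|_Q$. So there is a unique random $\phi\in E$ with $Q(\phi,\cdot)=v$, and $|\phi|_Q\le2B$. The coefficients $b_j=w_ja_j(\phi)$ satisfy $|b_j|\le2Bw_j$ and
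\begin{equation}\label{eq:control}
\sum_jb_j\,\cD_jZ(\ph)=Q(\phi,\ph)=v(\ph),\qquad\ph\in E .
\end{equation}
The forms $a_j'=\cD_ja_j$ satisfy $|a_j'(\ph)|\le U_j'|\ph|_*\le2U_j'|\ph|_Q$. Only the $j$-th term of $Q$ is affected by $\cD_j$, so differentiation of $Q(\phi,\cdot)=v$ gives
\[
Q(\cD_j\phi,\cdot)=-a_j'(\phi)\,a_j-a_j(\phi)\,a_j' .
\]
Therefore $|\cD_j\phi|_Q\le8BU_j'$ and $|\cD_jb_j|\le12Bw_jU_j'$.

Let $g$ be a bounded $C^1$ function on $E^*$ with bounded gradient. By \eqref{eq:control} and \eqref{eq:ibp},
\[
\big|\E[\chi\,\partial_vg(Z|_E)]\big|=\Big|\sum_j\E\big[g(Z|_E)\big(\chi b_j\Xi_j-\cD_j(\chi b_j)\big)\big]\Big|\le CB\sup|g|\sum_jw_j .
\]
Apply this to $g(\cdot+rv)$ and integrate over $r\in[0,1]$. Removing $\chi$ costs at most $2\sup|g|\,\E(1-\chi)$, and the claim follows.
\end{proof}

We apply the lemma with very short cells next to the observation times, and with longer cells in the exterior.

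\begin{Proposition}\label{prop:tv}
Let $\mathbf Y_N=(Y(i/N))_{0<|i|\le N}$ and $t\in\cO^*\setminus\cO$. There is $c>0$ such that, for large $N$,
\begin{enumerate}
\item[(a)] $d_{TV}\big(\mathbf Y_N,\ \mathbf Y_N+\Delta\,(i/N)_i\big)\le1/2$ for $\Delta=c(\log N)^{-\vartheta(1-K)}$,
\item[(b)] $d_{TV}\big((\mathbf Y_N,Y(t)),\ (\mathbf Y_N,Y(t)+\Delta)\big)\le1/2$ for $\Delta=c(\log N)^{-K}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
We treat both cases together. Let $E$ consist of the functions
\[
\ph=\sum_{0<|i|\le N}c_ik_{i/N}+c_*k_t,\qquad\|c\|:=\sum_{0<|i|\le N}|c_i|+|c_*|,
\]
where $c_*=0$ in case (a). The shift is $v(\ph)=\Delta\sum_ic_i\,i/N$ in case (a), and $v(\ph)=\Delta c_*$ in case (b).

\emph{Step 1: Short cells.} Put $c_0=-\sum_{i\ne0}c_i-c_*$. Then $\ph(s)=\sum_{|i|\le N}c_ik(i/N-s)+c_*k(t-s)$. Choose $\varsigma=\pm1$ with $k(\varsigma)\ne0$. Let $\rho=N^{-8}$ and $s_{i,l}=i/N-l\varsigma\rho$ for $|i|\le N$ and $l=1,2$. Since $|k'(x)|\le CN^2$ for $|x|\ge1/(2N)$,
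\[
\ph(s_{i,2})-\ph(s_{i,1})=c_i\,k(\varsigma)(2^\beta-1)\rho^\beta+O(\rho N^2\|c\|).
\]
We have $\|c\|\le2\sum_{|i|\le N}|c_i|$ and $\beta<1/2$. Summing over $i$, we obtain for large $N$
\[
\|c\|\le CN^5\max_{i,l}|\ph(s_{i,l})| .
\]
Take the cells of length $\ell=N^{-23}$ centered at the points $s_{i,l}$, with $w=N^{-2}$ and $A=N$. On these cells, $|\ph'|\le C\rho^{\beta-1}\|c\|\le CN^{21}\max|\ph(s_{i,l})|$. Hence \eqref{eq:B} holds for them when $N$ is large. Their contribution to $\sum A_j^{-4}$ and to $\sum w_j$ is $O(1/N)$. Whatever further cells are added,
\begin{equation}\label{eq:coef}
\|c\|\le CN^{30}|\ph|_* .
\end{equation}
In particular, the kernels are linearly independent and $|\cdot|_*$ is a norm.

\emph{Step 2: Reduction to polynomials.} Let $m=\lceil C_2\log N\rceil$, with $C_2$ to be chosen. We define a point $y_0$, an interval $\cI$, and scales $\delta$ and $\tau$ by
\[
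\begin{array}{lllll}
\text{(a)}&y_0=0,&\cI=\cJ\cap[-\tfrac12,\tfrac12],&\delta=m^{-\vartheta},&\tau=\delta^{1-K},\\[3pt]
\text{(b)}&y_0=1/t,&\cI=[y_0-r,y_0+r],&\delta=m^{-1},&\tau=\delta^H .
\end{array}
\]
Here $0<r\le|y_0|/2$ is fixed so that $\cI\subset(-1,1)$. For $y\in\cI\setminus\{0\}$, we have $\ph(1/y)=\varrho(1/y)F(y)$ with $F=\sum c_iF_{i/N}+c_*F_t$.

Replace $\sum c_iF_{i/N}$ by its Taylor polynomial of degree $m$ at $0$. In case (b), also replace the term $c_*/(\beta y)$ in $c_*F_t$ by its Taylor polynomial of degree $m$ at $y_0$. By \eqref{eq:dn}, both approximations converge geometrically in $C^1(\cI)$. Introduce the variable $x=(y-y_0)/\delta$. If $C_2$ is large enough, we obtain
\begin{equation}\label{eq:dec}
F=P+\mathcal E+\tilde c\,\Theta,\qquad\deg P\le m,\qquad\|\mathcal E\|_{C^1(\cI)}\le N^{-31}\|c\|,\qquad\tilde c=\delta^\beta c_* .
\end{equation}
In case (a), the last term of $F$ is absent, and the value of $P$ at $y=0$ is $\sum c_i\,i/N$. In case (b), by \eqref{eq:Ft}, $\Theta=-|tx|^\beta/(\beta y)$ if $tx<0$, and $\Theta$ is $k(t)/k(-t)$ times this expression if $tx>0$.

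From now on, we regard these functions as functions of $x\in(\cI-y_0)/\delta$, and a prime on them means $\mathrm d/\mathrm dx$. We have $|\Theta|\le C|x|^\beta$ and $|\Theta'|\le C|x|^{\beta-1}$.

\emph{Step 3: A weighted Bernstein inequality.} Let $\br x=1+|x|$ and $[P]=\max\br x^{-7}|P(x)|$. We claim that every polynomial of degree at most $m$ satisfies
\begin{equation}\label{eq:bern}
|P'(x)|\le C\br x^8[P].
\end{equation}
Map $\cI$ affinely onto $[-1,1]$, and let $z$ and $z_0$ be the images of $y$ and $y_0$. Then $z_0=\pm1$ if $\delta=m^{-2}$, and $z_0=0$ if $\delta=m^{-1}$. By the inequalities of Bernstein and Markov, a polynomial $R$ of degree at most $8m$ satisfies
\[
|\mathrm dR/\mathrm dz|\le C\min\{m^2,\ m(1-z^2)^{-1/2}\}\max|R| .
\]
In both situations this implies $|R'(x)|\le C\br x\max|R|$. Indeed, if $\delta=m^{-1}$ and $|z|>1/2$, then $\delta m^2\le C\br x$.

Put $z_1=2\mathrm i/m$ if $z_0=0$, and $z_1=z_0(1+2/m^2)$ otherwise. For large $m$, we have $3\le|T_m(z_1)|\le4$, and $|z-z_1|$ is comparable to $\delta\br x$. Hence the polynomial
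\[
\varpi=\delta\,\frac{T_m(z)-T_m(z_1)}{z-z_1}
\]
is comparable in modulus to $\br x^{-1}$. The preceding bound with $R=T_m$ gives $|\varpi'/\varpi|\le C\br x$. Applying the same bound to $R=P\varpi^7$ yields \eqref{eq:bern}.

\emph{Step 4: Exterior cells.} Let $u\in(0,1)$ be small, and let $L$ be a large integer multiple of $1/u$. The constants $C$ below do not depend on $u$ or $L$ unless this is indicated. Put $x_j=u+j^{1/3}/L$ and $h_j=x_j-x_{j-1}$. Then, for $j\ge1$,
\[
\tfrac13j^{-2/3}/L\le h_j\le j^{-2/3}/L,\qquad x_j\le2x_{j-1},\qquad h_j\br{x_j}\le3j^{-1/3}/L .
\]
Consider those intervals $\pm[x_{j-1},x_j]$ that lie in $(\cI-y_0)/\delta$, and call $\pm x_{j-1}$ their sample points. The exterior cells $J_j$ and the points $s_j$ are their images under $s=1/(y_0+\delta x)$; we suppress the sign in the notation. These cells avoid $t$ in case (b), and they avoid the short cells when $N$ is large. Define the weights by
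\[
w_j\ell_j^H|\varrho(s_j)|=\tau\br{x_{j-1}}^{-7}.
\]
In case (b), the quantity $\ell_j^H|\varrho(s_j)|$ is comparable to $\tau h_j^H$. In case (a), we have $\ell_j=h_j/(\delta x_jx_{j-1})$, and this quantity is comparable to $\tau h_j^Hx_j^{1-\beta-2H}$. Since $|1-\beta-2H|<1$, in both cases
\begin{equation}\label{eq:w}
w_j\le C_u\br{x_j}^{-6}h_j^{-1}\le C_{u,L}\,j^{-4/3},\qquad\text{so that}\qquad\sum_jw_j\le C_{u,L}.
\end{equation}

Every $x$ with $|x|\ge u$ lies within $C/(L\br x)$ of a sample point. Every $x$ with $|x|\le u$ lies within $u$ of a sample point. By \eqref{eq:bern},
\[
[P]\le C\max_{\rm sample}\br x^{-7}|P(x)|+C(u+1/L)[P].
\]
For small $u$, this gives
\begin{equation}\label{eq:sample}
[P]\le C\max_{\rm sample}\br x^{-7}|P(x)| .
\end{equation}

\emph{Step 5: The size of the shift.} Normalize $\ph$ so that $|\ph|_*=\tau$. Then $|F(x)|\le\br x^7$ at the sample points. By \eqref{eq:coef} and \eqref{eq:dec}, $|\mathcal E|+|\mathcal E'|\le1$ for large $N$. Hence \eqref{eq:sample} gives
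\begin{equation}\label{eq:Pbound}
[P]\le C+C(1+u^\beta)|\tilde c| .
\end{equation}
In case (a), it follows that $|\sum c_i\,i/N|\le[P]\le C$.

In case (b), consider the two sample points with $tx<0$ and $|x|\in\{u,2u\}$; they exist because $uL$ is an integer. Since $\beta\ne0$, the values of $\Theta$ at these points differ by at least $u^\beta/C$ when $N$ is large. The values of $P$ differ by at most $Cu[P]$, by \eqref{eq:bern}. Thus \eqref{eq:dec} and \eqref{eq:Pbound} yield
\[
u^\beta|\tilde c|\le C+Cu(1+u^\beta)|\tilde c| .
\]
Because $\beta<1$, we can now fix $u$, independently of $L$, so small that the last term is absorbed. Then $|\tilde c|\le C_u$, that is, $|c_*|\le C_u\delta^{-\beta}$.

Undoing the normalization, we have proved that $|v(\ph)|\le B|\ph|_*$ with
\begin{equation}\label{eq:Bvalue}
B=C_u\Delta\,\delta^{-(1-K)}\quad\text{in case (a)},\qquad B=C_u\Delta\,\delta^{-K}\quad\text{in case (b)}.
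\end{equation}

\emph{Step 6: Conclusion.} Let again $|\ph|_*=\tau$. We now know that $[P]+|\tilde c|\le C_u$. By \eqref{eq:dec} and \eqref{eq:bern}, $|F|\le C_u\br x^7$ and $|F'|\le C_u\br x^8$ for $|x|\ge u$. On each exterior cell, $\varrho$ and $\mathrm ds/\mathrm dx$ vary by bounded factors, and the logarithmic derivative of $\varrho$ with respect to $x$ is at most $C_u$ in modulus. Therefore
\[
w_j\ell_j^{H+1}\max_{J_j}|\mathrm d\ph/\mathrm ds|\le C_u\,\tau h_j\br{x_j}\le C_u'\,\tau j^{-1/3}/L .
\]
So \eqref{eq:B} holds with $A_j=Lj^{1/3}/C_u'$, which is at least $1$ for large $L$. Lemma \ref{lem:tv} and \eqref{eq:w} bound the total variation distance by
\[
C_uL^{-4}+C/N+C_{u,L}\,B .
\]
Fix $L$ so that the first term is at most $1/4$. By \eqref{eq:Bvalue} and the definition of $\delta$, the last term is at most $1/8$ if $c$ is small enough.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:rates}]
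In case (a), Proposition \ref{prop:tv} shows that the laws of the sample for $\lambda=0$ and for $\lambda=\Delta$ are at total variation distance at most $1/2$. For one of these two values, any estimator therefore satisfies $\P(|\hat\lambda_N-\lambda|\ge\Delta/2)\ge1/4$.

In case (b), let $\hat Y$ be any function of $\mathbf Y_N$. The events $\{|\hat Y-Y(t)|<\Delta/2\}$ and $\{|\hat Y-Y(t)-\Delta|<\Delta/2\}$ are disjoint, and their probabilities differ by at most $1/2$. Hence the first has probability at most $3/4$.

In both cases, the root mean square error is at least $\Delta/4$.
\end{proof}

\begin{Remark}
The rates in Theorem \ref{thm:rates} depend on $q$, $H$, and $\beta$ only through $K$. The estimators that attain them use all the parameters of the noise. We have not addressed the case of unknown parameters, nor the optimal rates for a state-dependent drift.
\end{Remark}

\end{document}
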